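\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\ns}{n_{\mathrm{stat}}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Statistical and Computational Sample Complexity\\ of a Mixture of Many Linear Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to recover the components of weight at least $\alpha$ in a mixture of linear regressions with $d$-dimensional Gaussian covariates. For every signal-to-noise ratio (SNR) $R$ above a polylogarithmic level, the minimax sample complexity at accuracy $\epsilon$ is $\tilde\Theta\big(\frac{d}{\alpha\epsilon^2}(1+\frac1{\alpha R})\big)$. Polynomial running time has an additional cost, which does not decrease with the SNR. If $d^{j-1}<1/\alpha\le d^j$ for a fixed integer $j$, this cost is $\alpha^{-2}(d^j+\alpha^{-1-1/j})$ up to subpolynomial factors: we give an algorithm that attains it and a matching lower bound for low-degree polynomials. For $k$ equally weighted components, SNR of order $k$ is the threshold for reaching the rate of labeled data, and $\tilde O(k^2d+k^4)$ samples suffice to locate all components in polynomial time, without initialization or linear independence.
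\end{abstract}

\section{Introduction}

In a mixture of linear regressions (MLR), each response comes from one of several linear models, and we are not told which one. Suppose there are $k$ models of equal weight in $d$ dimensions, with unit noise. With labels, about $kd/\epsilon^2$ samples would determine every regression vector to accuracy $\epsilon$. The basic quantitative question about MLR is how much more we must pay because the labels are missing.

Kwon and Caramanis \cite{KC} proved that the Expectation-Maximization (EM) algorithm succeeds with $\tilde O(k^2d/\epsilon^2)$ samples, provided that the SNR is $\tilde\Omega(k)$ and the starting point is close to the truth. They asked whether this SNR is necessary, and named lower bounds for MLR as a main challenge. They also asked for an efficient way to find a starting point when the regression vectors are linearly dependent. Recent work has shown that MLR can be learned in polynomial time \cite{DK25,CQW}, with a large and unspecified polynomial number of samples.

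In this paper, we find the right polynomials. The missing labels have two separate costs. The statistical cost is a factor $1+k/R$, where $R$ is the SNR. The computational cost is the number of samples needed to find a starting point efficiently. It is present even without noise, and its exponent follows a staircase as the number of components grows past successive powers of the dimension.

\subsection{Related Work}

Optimal rates are well understood for two components, both for a convex estimator \cite{CYC} and for EM \cite{BWY,KHC}. For more components and no noise, tensor methods followed by local search use $d\cdot\mathrm{poly}(k)$ samples, up to logarithms, when the regression vectors are well conditioned \cite{YCS,ZJD}. Without this assumption, the dependence on $k$ was reduced from exponential \cite{LL} to subexponential \cite{CLS} and then to quasi-polynomial \cite{DK20}.

Polynomial-time algorithms rest on the implicit moment technique of Liu and Li \cite{LiuLi}, which follows the span of high tensor powers without writing them down. Diakonikolas and Kane \cite{DK25} used it for density estimation in MLR when the noise is comparable to the signal. The closest work to ours is that of Cao, Qi and Wang \cite{CQW}. They obtain polynomial-time density estimation at every noise level, and exact recovery without noise. Neither paper seeks the optimal number of samples. Our algorithm follows the plan of \cite{DK20,CQW}: keep a list of centers, halve their error using moments, and prune. Fourier statistics of the residual were used in \cite{CLS}, and rounding a tensor by random Gaussian factors goes back at least to \cite{BKS}.

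Our computational lower bounds are in the low-degree framework \cite{KWB}. They use moment matching along a hidden direction \cite{DKS}, and harmonic expansions like those for single-index models \cite{DPLB,JKMS}. Weak recovery thresholds for multi-index models \cite{Troiani} are closely related to our bound for balanced mixtures. Computational gaps caused by sparsity in two-component MLR are studied in \cite{AV}. The gaps here involve no sparsity.

\subsection{Main Contribution}

We first determine the minimax rate as a function of the SNR. The upper bound uses a weight on the residual whose Fourier transform vanishes near zero. Other components then add variance but almost no bias.

Our main result is a pair of matching bounds for efficient estimation. The lower bound hides a component from all harmonics up to a certain degree. To match it, the algorithm has to reach moments of logarithmic order while paying only for moments of that fixed degree. Three ingredients make this possible. We estimate moments of order $2l$ with variance $O(\sqrt l)$ in every direction. We restrict each estimate to a subspace, computed without new data, whose dimension we bound by an entropy inequality. Finally, we round with a procedure that needs only a weak correlation, so the subspaces need not be very accurate.

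\section{Preliminaries}

We observe independent copies of $(X,Y)$, where
\[
Y=\ip{X}{B}+\sigma e,\qquad X\sim\mathcal N(0,I_d),\quad B\sim\mu,\quad e\sim\mathcal N(0,1),
\]
and $X,B,e$ are independent. The mixing distribution $\mu$ and the noise level $\sigma\in[0,1]$ are unknown. We place no bound on the number of components, and $\mu$ may have a continuous part.

Fix $\alpha\in(0,1/2]$, $\epsilon\in(0,1]$, $M\ge2$ and $R$. We call $\beta\in\R^d$ a \emph{target} if
\[
\mu(\{\beta\})\ge\alpha,\qquad \|\beta\|\le M,\qquad \mu(\{b:0<\|b-\beta\|<R\})=0 .
\]
Thus $R$ is the SNR in the sense of \cite{KC}. An estimator \emph{recovers} the mixture if it returns at most $400/\alpha$ vectors and every target is within $\epsilon$ of one of them. A \emph{balanced $k$-mixture} consists of $k$ targets of weight $\alpha=1/k$. Whenever all components are targets, our estimators return exactly one vector per component. Throughout, we assume
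\begin{equation}\label{eq:snr}
R\ge C_0\log^2(2/(\alpha\epsilon))
\end{equation}
for a sufficiently large constant $C_0$.

\subsection{Low-Degree Polynomials}

Let $\mu_0$ be uniform on the sphere of radius $R$ in the first $p\le d$ coordinates. It has no targets. Let $\mathbb Q$ be the law of $n$ samples with mixing distribution $\mu_0$. Let $\mathbb P$ be the law of $n$ samples when $\mu$ is first drawn from a prior on distributions on the same sphere. Define
\[
\Adv_D=\sup_f \frac{\E_{\mathbb P}f}{\sqrt{\E_{\mathbb Q}f^2}},
\]
where $f$ ranges over polynomials in the data with total degree at most $D$ in the covariates, and any degree in the responses. If $\Adv_D$ stays bounded, the means of such a polynomial under the two laws differ by only a bounded number of its standard deviations under $\mathbb Q$. For $D$ above a logarithm of the problem size, this is the usual evidence of computational hardness \cite{KWB}. It is not a proof against all algorithms, and lattice methods evade it in some noiseless problems \cite{ZSWB}.

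\subsection{Notations}

The letters $c,C$ denote positive constants that may change from line to line. In statements that involve the integer $j$, all constants, including $C_0$, may depend on $j$. The notation $\tilde O$ hides powers of $\log(dM/(\alpha\delta))$, where $\delta$ is the failure probability. Tensors carry the Euclidean norm, and $\Pi_W$ is the orthogonal projection onto $W$. For a tensor $\phi$ we write $\phi(x_1,\dots,x_l)=\ip{\phi}{x_1\otimes\dots\otimes x_l}$, and we call the $l$ positions \emph{slots}. Running times count real arithmetic operations, with elementary functions, Gaussian sampling and eigendecomposition as standard subroutines.

\section{Main Results}

The two quantities that govern the problem are
\[
\ns=\frac{d}{\alpha\epsilon^2}\Big(1+\frac1{\alpha R}\Big),
\qquad
n_j=\frac{d^j+\alpha^{-1-1/j}}{\alpha^2}\quad(j=1,2,\dots).
\]
We begin with estimators of unrestricted running time.

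\begin{theorem}\label{thm:stat}
\emph{(i)} There is an estimator that recovers every mixture with probability at least $1-\delta$ from $\tilde O(\ns)$ samples.

\emph{(ii)} Let $\sigma=1$, $k\ge2$, $d\ge2k$, $M\ge2R$ and $\epsilon\le c$. Any estimator that recovers every balanced $k$-mixture with probability at least $2/3$ needs at least $c\,\ns=c\,kd\,\epsilon^{-2}(1+k/R)$ samples.
\end{theorem}

The next two theorems give the price of polynomial running time.

\begin{theorem}\label{thm:alg}
Fix $j\ge1$. There is an algorithm that recovers every mixture with probability at least $1-\delta$ from
\[
n=\tilde O(\ns+A_jn_j)
\]
samples in time polynomial in $n$. Here $A_1=1$, and $A_j=\exp(C(\log\log(8/\alpha))^2)=\alpha^{-o(1)}$ for $j\ge2$.
\end{theorem}

\begin{theorem}\label{thm:low}
The following statements hold for every $\sigma\in[0,1]$ and $M\ge R$.

\emph{(i)} Fix $j\ge1$. Suppose $d^{j-1}<1/\alpha\le d^j$, $\alpha\le c$ and $1\le D\le c\alpha^{-1/j}$. There are a dimension $p\in[c\alpha^{-1/j},d]$ and a prior on mixtures with two targets such that
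\[
\Adv_D\le2\qquad\text{whenever}\qquad n\le c\,n_j/D^{j+1}.
\]

\emph{(ii)} Let $k$ be even and $p=d\ge\max(k,3)$. There is a prior on balanced $k$-mixtures such that $\Adv_D^2\le2^{1+k^2/8}$ whenever $n\le k^2d/512$ and $D\le d/64$. In particular, the advantage stays bounded as $d\to\infty$.
\end{theorem}

\begin{remark}[Recovery implies testing]
We have $\E\cos(Y-\ip vX)=\E e^{-(\sigma^2+\|B-v\|^2)/2}$. This is at least $\alpha/e$ when $v$ is within distance $1$ of a target. Under $\mu_0$ it is at most $e^{-R^2/8}+e^{-cp}\le\alpha/5$ for every $v$, once $p\ge C\log(2/\alpha)$. So $\tilde O(\alpha^{-2})$ further samples turn any recovery algorithm into a test between $\mathbb P$ and $\mathbb Q$.
\end{remark}

\begin{remark}[No noise]
If $\sigma=0$, we may multiply the responses by any large number. This removes condition \eqref{eq:snr} and reduces $\ns$ to order $d/\alpha$. The accuracy and the separation then enter only through logarithms.
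\end{remark}

\paragraph{Discussion of Main Results.}
Theorem \ref{thm:stat} explains the SNR condition of \cite{KC}. Up to logarithms, $R\gtrsim k$ is necessary and sufficient for the labeled rate $kd/\epsilon^2$. Below this threshold the problem becomes harder only gradually. The rate $k^2d/\epsilon^2$ is suboptimal by a factor $k$ when $R\ge k$, and it is optimal at polylogarithmic SNR.

For balanced mixtures, Theorem \ref{thm:alg} with $j=1$ locates every component to within the noise level from $\tilde O(k^2d+k^4)$ samples. In particular, it supplies the starting point required in \cite{KC}. Theorem \ref{thm:low}(ii) indicates that efficient algorithms cannot improve the coefficient $k^2$ of $d$, although $\tilde O(kd)$ samples suffice statistically at high SNR.

To see the whole curve, write $\alpha=1/k$ and $d=k^a$, and take $R\ge k$ and $\epsilon$ constant. Then $\tilde O(kd)$ samples suffice with unlimited time, while Theorems \ref{thm:alg} and \ref{thm:low}(i) meet at the following values.
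\begin{center}
\begin{tabular}{lcccccc}
\toprule
Range of $a$ & $[2,\infty)$ & $[1,2]$ & $[\frac34,1]$ & $[\frac12,\frac34]$ & $[\frac49,\frac12]$ & $[\frac13,\frac49]$\\
\midrule
Samples & $k^2d$ & $k^4$ & $k^2d^2$ & $k^{7/2}$ & $k^2d^3$ & $k^{10/3}$\\
\bottomrule
\end{tabular}
\end{center}
The pattern continues, and the exponent of $k$ tends to $3$ as $a\to0$. The instances of Theorem \ref{thm:low}(i) contain a continuum of light components besides the targets. For exactly balanced mixtures, the only computational lower bound we prove is the one in part (ii).

\section{Analysis of the Statistical Rate}\label{sec:stat}

Both of our estimators first locate the targets to logarithmic accuracy and then take one local step. Longer proofs of lemmas are deferred to the appendices.

\subsection{The Local Step}

Define
\[
h(x)=\int_1^2\cos(tx)\,dt,\qquad g(x)=\int_1^2\frac{\sin(tx)}t\,dt,\qquad \psi(s)=\int_1^2e^{-t^2s^2/2}\,dt .
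\]
Given a center $v$ and a radius $\rho\ge1$, put $\xi=(Y-\ip vX)/\rho$. Conditionally on $B=b$, the variable $\xi$ is centered Gaussian with variance $s^2=(\sigma^2+\|b-v\|^2)/\rho^2$. Since $g'=h$, Stein's identity gives
\begin{equation}\label{eq:stein}
\E[h(\xi)\mid B=b]=\psi(s),\qquad \E[g(\xi)X\mid B=b]=\psi(s)\,\frac{b-v}{\rho},
\end{equation}
where $e^{-2s^2}\le\psi(s)\le e^{-s^2/2}$. The local step is $v^+=v+\rho\hat G/\hat H$, where $\hat G$ and $\hat H$ are median-of-means estimates of $\E[g(\xi)X]$ and $\E h(\xi)$.

\begin{lemma}\label{lem:local}
Let $\beta$ be a target of weight $\pi$, and let $\|v-\beta\|\le\rho$ with $1\le\rho\le C\log(2/\alpha)$. Then
\begin{equation}\label{eq:hbounds}
\E h(\xi)\ge e^{-4}\pi,\qquad \E h(\xi)^2\le\pi+8\rho/R .
\end{equation}
With $\tilde O(\ns)$ fresh samples, $\|v^+-\beta\|\le\epsilon$ with probability at least $1-\delta$.
\end{lemma}

\subsection{Locating the Targets}

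We use the following operation several times. Suppose that every target is within $r'$ of a finite list, and that the closed ball of radius $r'$ around each member has $\mu$-mass at least $\tau'>0$. To \emph{thin} the list, keep a maximal subset with pairwise distances greater than $2r'$. The corresponding balls are disjoint, so at most $1/\tau'$ points remain. Every target is within $3r'$ of one of them. If all components are targets and $R>4r'$, exactly one point remains for each component.

\paragraph{\it Proof of Theorem \ref{thm:stat}(i).}
Take a $1$-net of the ball of radius $M$ with at most $(3M)^d$ points, and let $L=d\log(3M)+\log(8/\delta)$. For a net point $v$ and $\rho=1$, let $H=\E h(\xi)$ and $V=\E h(\xi)^2$, and let $H_n,V_n$ be the corresponding sample means. Set
\[
\underline H=H_n-C\big(\sqrt{V_nL/n}+L/n\big).
\]
Apply Bernstein's inequality to $h$ and to $h^2$, both bounded by $1$. With probability at least $1-\delta/2$, at all net points,
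\[
H-C'\big(\sqrt{VL/n}+L/n\big)\le\underline H\le H .
\]
Take $n=CL(1/\alpha+1/(\alpha^2R))$ and keep the points with $\underline H\ge\alpha/200$. By \eqref{eq:hbounds}, every net point within distance $1$ of a target is kept. By \eqref{eq:stein}, every kept point has $\E e^{-\|B-v\|^2/2}\ge\alpha/200$. Its ball of radius $r'=\sqrt{2\log(400/\alpha)}$ therefore has mass at least $\alpha/400$. Thin the list, and apply Lemma \ref{lem:local} with $\rho=3r'$ to all remaining points, using one fresh batch and a union bound. \hfill$\square$

\subsection{The Lower Bound}

Let $e_1,\dots,e_d$ be the standard basis. For $\beta$ orthogonal to $e_1,\dots,e_{k-1}$, let $\mathcal D_\beta$ be the law of one sample from the equally weighted mixture of $2Re_1,\dots,2Re_{k-1},\beta$, with $\sigma=1$. About $k/R$ of the known components are plausible explanations for each sample from $\beta$. The information about $\beta$ falls by the same factor.

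\begin{lemma}\label{lem:kl}
If $\|\beta\|\le1/10$, then $\mathrm{KL}(\mathcal D_\beta\|\mathcal D_0)\le C\|\beta\|^2k^{-1}\min(1,R/k)$.
\end{lemma}

\paragraph{\it Proof of Theorem \ref{thm:stat}(ii).}
The vector $\beta$ ranges over a space of dimension $d'=d-k+1\ge\max(k+1,d/2)$. Draw it uniformly from a $3\epsilon$-separated set of $1000^{d'}$ points in the ball of radius $3000\epsilon\le1/10$. Each choice gives a balanced $k$-mixture. A successful estimator yields at most $400k$ points of this set that include $\beta$ with probability at least $2/3$. By Fano's inequality for lists, the mutual information between $\beta$ and the data is at least
\[
\tfrac23\log\big(1000^{d'}/(400k)\big)-\log2\ge d/2 .
\]
By Lemma \ref{lem:kl}, it is at most $Cn\epsilon^2k^{-1}\min(1,R/k)$. \hfill$\square$

\section{Analysis of the Polynomial-Time Algorithm}

If $d>1/\alpha$, then $n_1\le2n_j$ for all $j$, so for $j\ge2$ we may assume $d\le1/\alpha$. We use the parameters
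\[
\gamma=\frac1{30},\qquad m=\lceil C_1\log(2/\alpha)\rceil,\qquad
\theta=\begin{cases}1/(4m),&j=1,\\ m^{-K}/2,&j\ge2,\end{cases}\qquad \eta=\frac{\alpha\theta}{61},
\]
where $K=2(j+1)\log(20m^2)$. Since $\log(1/\theta)=O(\log^2m)$, we can choose $C_1$ so that
\begin{equation}\label{eq:m}
m\ge\gamma^{-2},\qquad \eta/2\ge(2/3)^{\gamma^2m/4}.
\end{equation}
Fix a center $v$ and a radius $r\ge\sqrt m$. We say that $(v,r)$ \emph{fits} the target $\beta$ if
\[
r\le\|\beta-v\|\le(1+m^{-1/2})\,r .
\]
Our first goal is to approximate $u=(\beta-v)/\|\beta-v\|$ when this holds.

\subsection{Estimating Moments}

Define
\[
a(b)=\frac{b-v}r\exp\Big(\frac12-\frac{\sigma^2+\|b-v\|^2}{2r^2}\Big),\qquad
\Sigma_l=\E\big[a(B)^{\otimes l}(a(B)^{\otimes l})^\top\big].
\]
Since $se^{(1-s^2)/2}\le1$, we have $\|a(b)\|\le1$ for all $b$. Suppose $(v,r)$ fits $\beta$ and write $\|\beta-v\|=(1+x)r$. Then $\log\|a(\beta)\|^2\ge-2x^2-r^{-2}\ge-3/m$. Hence for $l\le m$,
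\begin{equation}\label{eq:Sigma}
\Sigma_l\succeq0,\qquad \tr\Sigma_l\le1,\qquad \Sigma_l\succeq e^{-3}\alpha\,u^{\otimes l}(u^{\otimes l})^\top .
\end{equation}
Only the last property requires that $(v,r)$ fit $\beta$.

We call a subspace of $(\R^d)^{\otimes l}$ \emph{explicit} if it comes with an orthonormal basis whose members $\phi$ can be evaluated at any $(x_1,\dots,x_l)$ in time polynomial in $d/\alpha$.

\begin{lemma}\label{lem:moment}
Let $l\le m$, and let $V\subset(\R^d)^{\otimes l}$ be explicit and of dimension $N$. From $C\sqrt m\,N\eta^{-2}\log(2N/\delta)$ fresh samples, we can compute a symmetric estimate of the restriction of the quadratic form $\Sigma_l$ to $V$, with operator norm error at most $\eta$ with probability at least $1-\delta$. The time is polynomial in $N$, $d/\alpha$ and $\log(1/\delta)$.
\end{lemma}

\subsection{Bounding the Dimension}

We construct subspaces $W_l\subset V_l\subset(\R^d)^{\otimes l}$ for $l=1,\dots,m$. Given $V_l$, we apply Lemma \ref{lem:moment} to it, and let $W_l$ be the span of the eigenvectors of the estimate with eigenvalue above $2\eta$. The number of samples is governed by $\dim V_l$, so the choice of $V_l$ is the central issue.

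Set $V_1=\R^d$. For $l\ge2$, let
\[
b=\max\big(1,\lfloor l/(j+1)\rfloor\big),\qquad U_l=W_{l-b}\otimes W_b .
\]
Note that $l/(2j+2)\le b\le l/2$. For $j=1$ we take $V_l=U_l$.

For $j\ge2$ this space is too large, and we use the symmetry of $u^{\otimes l}$. Let $F$ range over the $l$ cyclic intervals of length $l-b$ in $\{1,\dots,l\}$. Let $\Pi^F$ act as $\Pi_{W_{l-b}}$ on the slots in $F$, taken in increasing order, and as the identity on the other slots. Every $\Pi^F$ should nearly fix $u^{\otimes l}$. Let $\Gamma$ be the restriction to $U_l$ of the quadratic form
\[
\frac1l\sum_F(I-\Pi^F).
\]
Without using any samples, we can compute $\hat\Gamma\succeq0$ with $\|\hat\Gamma-\Gamma\|_{op}\le\theta$ in polynomial time with high probability (Appendix \ref{app:gamma}). We let $V_l$ be the span of the eigenvectors of $\hat\Gamma$ with eigenvalue at most $\lambda=1/(2m^2)$. Note that $\theta\le\lambda$.

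\begin{lemma}\label{lem:track}
Suppose that all estimates have the stated accuracy. Then for all $l\le m$, the spaces $V_l$ and $W_l$ are explicit, and
\[
\dim W_l\le1/\eta,\qquad \dim V_l\le\max\big(d^j,(6/\eta)^{1+1/j}\big).
\]
If $(v,r)$ fits $\beta$, then $\|\Pi_{W_m}u^{\otimes m}\|^2\ge1/2$.
\end{lemma}

\begin{proof}
Each unit vector $z\in W_l$ has $z^\top\Sigma_lz>\eta$. Since $\tr\Sigma_l\le1$, we get $\dim W_l\le1/\eta$. We store bases of $V_l$ and $W_l$ by their coordinates in the product basis of $U_l$. To evaluate all basis vectors at $(x_1,\dots,x_l)$, we recurse on the first $l-b$ and the last $b$ slots. The recursion tree has $l$ leaves, and each node applies one matrix of polynomial size. So the spaces are explicit.

\emph{Dimension of $V_l$.} The bound is immediate if $l\le j$ or $j=1$. Otherwise $b\le l/(j+1)$. Assume $V_l\neq\{0\}$ and let $\Theta=\Pi_{V_l}/\dim V_l$. For a set $F$ of slots, let $\Theta_F$ be the partial trace of $\Theta$ over the other slots, and let $S(F)=-\tr(\Theta_F\log\Theta_F)$ be its von Neumann entropy. Strong subadditivity \cite{LR} states that $S(F\cup\{i\})-S(F)$ does not increase when $F\not\ni i$ is enlarged. Writing $[i]=\{1,\dots,i\}$ and adding the elements of $F$ in increasing order, we obtain
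\[
S(F)\ge\sum_{i\in F}\big(S([i])-S([i-1])\big).
\]
Each slot lies in exactly $l-b$ cyclic intervals. Summing over these intervals gives a case of the quantum Shearer inequality (see \cite{BSW}):
\begin{equation}\label{eq:shearer}
\sum_FS(F)\ge(l-b)S([l])=(l-b)\log\dim V_l .
\end{equation}
Let $t_F=\tr(\Theta(I-\Pi^F))$ be the mass of $\Theta_F$ outside $W_{l-b}$. Deleting the off-diagonal blocks of $\Theta_F$ relative to $W_{l-b}$ can only increase its entropy, by concavity. Since $\log d\le m$,
\[
S(F)\le\log2+\log(1/\eta)+t_F\log(d^m)\le\log(2/\eta)+m^2t_F .
\]
The average of the $t_F$ is $\tr(\Theta\Gamma)\le\lambda+\theta\le m^{-2}$. So the left side of \eqref{eq:shearer} is at most $l\log(6/\eta)$. The bound follows from $l/(l-b)\le1+1/j$.

\emph{Loss of the target.} Let $\Delta_l=1-\|\Pi_{W_l}u^{\otimes l}\|^2$. Since $W_l\subset V_l\subset U_l$, the squared losses of the three projections add. Projecting onto $U_l$ loses at most $\Delta_{l-b}+\Delta_b$. A unit vector $z\in V_l$ orthogonal to $W_l$ has $z^\top\Sigma_lz\le3\eta$, so \eqref{eq:Sigma} gives $\ip z{u^{\otimes l}}^2\le3e^3\eta/\alpha\le\theta$. Thus passing from $V_l$ to $W_l$ loses at most $\theta$. In particular, $\Delta_1\le\theta$. For $j=1$, induction now gives $\Delta_l\le(2l-1)\theta\le1/2$.

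For $j\ge2$ we prove $\Delta_l\le\theta l^K$. By induction, $\Delta_{l-b}$, $\Delta_b$ and $\theta$ are all at most $\Delta:=\theta(l-b)^K$. Put $x=\Pi_{U_l}u^{\otimes l}$. For every $F$,
\[
\|(I-\Pi^F)x\|\le\|(I-\Pi^F)u^{\otimes l}\|+\|x-u^{\otimes l}\|\le\sqrt\Delta+\sqrt{2\Delta}.
\]
Hence $x^\top\hat\Gamma x\le6\Delta+\theta\le7\Delta$, and passing from $U_l$ to $V_l$ loses at most $7\Delta/\lambda$. Altogether,
\[
\Delta_l\le3\Delta+7\Delta/\lambda\le20m^2\theta(l-b)^K\le20m^2e^{-K/(2j+2)}\theta l^K=\theta l^K .
\]
At $l=m$ the right side equals $1/2$.
\end{proof}

\subsection{Rounding and Pruning}

If $(v,r)$ fits $\beta$, Lemma \ref{lem:track} shows that some basis vector $\phi$ of $W_m$ has $\ip\phi{u^{\otimes m}}^2\ge\eta/2$. This weak correlation is enough, whatever the rest of $\phi$ may be.

\begin{lemma}\label{lem:round}
Let $u$ be a unit vector, and let $\phi$ be a unit tensor of order $m$ with $\ip\phi{u^{\otimes m}}^2\ge(2/3)^{\gamma^2m/4}$. Choose a slot uniformly at random, and contract the other slots with independent standard Gaussian vectors to get $z\in\R^d$. With probability at least $\gamma^811^{-m}/256$, we have $z\ne0$ and one of $\pm z/\|z\|$ is within $\gamma$ of $u$.
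\end{lemma}

\begin{lemma}\label{lem:prune}
Suppose that every target is within $r\ge1$ of a list $\mathcal C$. Let $0<\tau\le\alpha/2$ and
\[
r'=r\sqrt{2\log(4/\tau)/\log(\alpha/\tau)} .
\]
From $C\tau^{-2}\log(2|\mathcal C|/\delta)$ fresh samples, with probability at least $1-\delta$, we obtain a thinned sublist of size at most $4/\tau$ such that every target is within $3r'$ of it.
\end{lemma}

\paragraph{\it Proof of Theorem \ref{thm:alg}.}
We maintain a radius $\rho$ and a list of at most $8\alpha^{-3/2}$ centers, such that every target is within $\rho$ of a center. Initially $\rho=M$ and the only center is $0$. While $\rho\ge\sqrt m/\gamma$, we perform the following round.
\begin{enumerate}
\item For each center $v$ and each radius $r=\gamma\rho(1+m^{-1/2})^i\le\rho$, $i\ge0$, construct $W_1,\dots,W_m$. At each level $l$, all pairs $(v,r)$ share one fresh batch.
\item For each pair $(v,r)$ and each basis vector of its space $W_m$, repeat the experiment of Lemma \ref{lem:round} $\tilde O(11^m)$ times. Add all resulting points $v\pm rz/\|z\|$ to the list.
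\item Apply Lemma \ref{lem:prune} with radius $2\gamma\rho$ and $\tau=\alpha^{3/2}/2$. Replace $\rho$ by $\rho/2$.
\end{enumerate}
Consider a target $\beta$ and a center $v$ within $\rho$ of it. Either $\|\beta-v\|\le2\gamma\rho$ already, or one of the pairs $(v,r)$ fits $\beta$. In the second case, \eqref{eq:m} and Lemmas \ref{lem:track} and \ref{lem:round} show that step 2 produces, with high probability, a point within $r(\gamma+m^{-1/2})\le2\gamma\rho$ of $\beta$. In step 3 we have $r'=2\sqrt6\,\gamma\rho$, so $3r'\le\rho/2$. This restores the invariant.

After the last round, apply Lemma \ref{lem:prune} with radius $\sqrt m/\gamma$ and $\tau=\alpha/2$. At most $8/\alpha$ centers remain, and every target is within $C\log(2/\alpha)$ of one of them. We finish with Lemma \ref{lem:local} on one fresh batch.

There are $O(\log M)$ rounds and $\mathrm{poly}(1/\alpha)$ randomized steps per round, so a union bound costs only logarithmic factors. We stop if a dimension or list bound is ever violated. By Lemmas \ref{lem:moment} and \ref{lem:track}, the moment estimates use
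\[
\tilde O\Big(\eta^{-2}\big(d^j+\eta^{-1-1/j}\big)\Big)=\tilde O(\theta^{-4}n_j)=\tilde O(A_jn_j)
\]
samples. Pruning uses $\tilde O(\alpha^{-3})=\tilde O(n_j)$ samples, and the local step uses $\tilde O(\ns)$. The running time is polynomial because $e^{O(m)}=\alpha^{-O(1)}$. \hfill$\square$

\section{Low-Degree Analysis}

We use standard facts about spherical harmonics on $\mathbb S^{p-1}$, $p\ge3$ \cite{AH}. Let $\nu_0$ be the law of one coordinate of a uniform point. Let $P_l$ be its orthogonal polynomials, normalized by $P_l(1)=1$. Let $S_{l,1},\dots,S_{l,N_l}$ be an orthonormal basis of the harmonics of degree $l$. The numbers $N_l$ are nondecreasing, with $N_l\ge\binom{p-2+l}{l}$. We have $|P_l|\le1$ on $[-1,1]$, and
\begin{gather}
\int P_l^2\,d\nu_0=\frac1{N_l},\qquad \sum_sS_{l,s}(u)S_{l,s}(u')=N_lP_l(\ip u{u'}),\label{eq:add}\\
xP_l(x)=\frac{l+p-2}{2l+p-2}P_{l+1}(x)+\frac l{2l+p-2}P_{l-1}(x).\label{eq:rec}
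\end{gather}
The average of $S_{l,s}$ over $\{\omega:\ip\omega u=t\}$ is $P_l(t)S_{l,s}(u)$.

\begin{lemma}\label{lem:adv}
Let $\mu,\mu'$ be independent draws from the prior, and put $\kappa_l=\iint P_l(\ip b{b'}/R^2)\,d\mu(b)\,d\mu'(b')$. Then
\[
\Adv_D^2\le\sum_{l_1+\dots+l_n\le D}\E\prod_{i=1}^n\kappa_{l_i}.
\]
\end{lemma}

To evaluate this sum we use a \emph{comparison rule}: the kernel $P_l(\ip u{u'})$ may be replaced by $(2\ip u{u'})^l$. Indeed, \eqref{eq:rec} shows that $(2x)^l-P_l(x)$ is a nonnegative combination of $P_0,\dots,P_l$. By \eqref{eq:add}, both this difference and $P_l$ define positive semidefinite kernels. Products of such kernels are positive semidefinite, and so have nonnegative mean at two independent copies. The replacement can therefore only increase each term.

The next lemma hides an atom from all harmonics of degree at most $2q+1$.

\begin{lemma}\label{lem:hide}
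For each integer $q\ge0$ there is a constant $C_q$ with the following property. If $p\ge8$ and $e^{-p/8}\le\alpha\le p^{-q}/C_q$, there is a symmetric probability measure $\nu$ on $[-\frac12,\frac12]\cup\{\pm1\}$ with $\nu(\{1\})=\alpha$, such that $c_l=\int P_l\,d\nu$ satisfies
\[
c_l=0\quad(1\le l\le2q+1),\qquad |c_l|\le C_q\alpha\quad(l\ge1).
\]
\end{lemma}

\paragraph{\it Proof of Theorem \ref{thm:low}(i).}
Draw $u$ uniformly from $\mathbb S^{p-1}$. Let $\mu$ be the distribution on the sphere of radius $R$ that is invariant under rotations fixing $u$ and has $\ip Bu/R\sim\nu$. The points $\pm Ru$ are targets. We have $\kappa_l=c_l^2P_l(\ip u{u'})$, and $c_l=0$ for odd $l$. Also $\E\ip u{u'}^L\le(D/p)^{L/2}$ for $L\le D$. For $D\le p/8$, Lemma \ref{lem:adv} and the comparison rule give
\[
\Adv_D^2\le\Big(1+\sum_{l\ge1}c_l^2(4D/p)^{l/2}\Big)^n\le\exp\Big(2C_q^2\,n\alpha^2(4D/p)^{q+1}\Big).
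\]
For a small constant $c'$, both choices
\[
(q,p)=(j-1,\lfloor c'd\rfloor)\qquad\text{and}\qquad (q,p)=(j,\lfloor c'\alpha^{-1/j}\rfloor)
\]
satisfy $p\le d$ and the conditions of Lemma \ref{lem:hide}. This follows from $d^{j-1}<1/\alpha\le d^j$ and the smallness of $\alpha$. The first choice gives $\Adv_D\le2$ for $n\le c\alpha^{-2}d^j/D^j$. The second gives it for $n\le c\alpha^{-3-1/j}/D^{j+1}$. Take the better of the two. \hfill$\square$

\paragraph{\it Proof of Theorem \ref{thm:low}(ii).}
Let $q=k/2$, and let $U=(u_1,\dots,u_q)$ be a uniformly random orthonormal $q$-frame in $\R^d$. Let $\mu$ be uniform on the points $\pm Ru_a$. Then $\kappa_l=0$ for odd $l$. For even $l\ge2$, the comparison rule replaces $\kappa_l$ by
\[
q^{-2}\sum_{a,b}(2\ip{u_a}{u_b'})^l\le q^{-2}(4Z)^{l/2},\qquad Z=\|U^\top U'\|_F^2 .
\]
Realize $U'$ through the QR decomposition $G=U'T$ of a standard Gaussian $d\times q$ matrix. The factors are independent, and $\E T$ is diagonal with entries $\E\chi_{d-i+1}\ge\sqrt{d/2}$. Jensen's inequality over $T$ gives
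\[
\E(dZ/2)^t\le\E\|U^\top G\|_F^{2t}\le t!\,4^t\,\E e^{\chi^2_{q^2}/4}=t!\,4^t2^{q^2/2}.
\]
In Lemma \ref{lem:adv}, the number of tuples of even integers with sum $2t$ and $s$ nonzero entries is at most $\frac{n^s}{s!}\binom ts$. Using $t!/s!\le t^{t-s}$, we get
\[
\Adv_D^2\le2^{q^2/2}\sum_{0\le t\le D/2}\Big(\frac{32}d\Big)^t\Big(\frac n{q^2}+t\Big)^t\le2^{q^2/2}\sum_{t\ge0}2^{-t},
\]
because $n/q^2$ and $t$ are both at most $d/128$. \hfill$\square$

\section{Conclusion and Future Works}

We determined the minimax sample complexity of MLR at every SNR above a polylogarithmic level. We also found the additional number of samples that efficient estimation requires within the low-degree framework, whenever the dimension is at least a fixed power of $1/\alpha$.

Several questions remain. We do not know whether the whole staircase is also a lower bound for exactly balanced mixtures. The exponent in our running time is large, and we make no claim that EM itself attains our rates. It would be useful to reach the same bounds with a practical iterative method. Finally, our analysis relies on a Gaussian design shared by all components.

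\appendix

\section{Proofs for the Statistical Rate}

\subsection{Proof of Lemma \ref{lem:local}}

Use the notation of \eqref{eq:stein}. The target has $s^2\le2$, so its contribution $w=\pi\psi(s)$ to $\E h(\xi)$ is at least $e^{-4}\pi$. All other contributions are nonnegative. By \eqref{eq:snr}, $\mu$-almost every $b\ne\beta$ has $s\ge R/(2\rho)\ge1$.

Integration by parts gives $|h(x)|,|g(x)|\le\min(1,2/|x|)$. The square of this bound has integral $8$, and the conditional density of $\xi$ is at most $1/(2s)$. So $h(\xi)^2$ and $g(\xi)^2$ have conditional means at most $4/s$. This proves \eqref{eq:hbounds}. Gaussian conditioning gives $\E[\|X\|^2\mid\xi,B]\le d+\xi^2/s^2$. Hence for $s\ge1$,
\[
\E[g(\xi)^2\|X\|^2\mid B=b]\le4d/s+4/s^2\le8d/s ,
\]
and therefore $\E\|g(\xi)X\|^2\le d(\pi+16\rho/R)$.

Since $(1+s)e^{-s^2/2}\le2e^{-s^2/4}$, equation \eqref{eq:stein} shows that both
\[
|\E h(\xi)-w|\qquad\text{and}\qquad \|\E[g(\xi)X]-w(\beta-v)/\rho\|
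\]
are at most $2e^{-R^2/(16\rho^2)}$. By \eqref{eq:snr}, this is at most $\epsilon w/(8\rho)$.

Median-of-means estimates the mean of a random vector $Z$ in polynomial time, with error at most $C\sqrt{\E\|Z\|^2\log(2/\delta)/n}$ with probability at least $1-\delta/2$ \cite{HS}. Since $\pi\ge\alpha$, taking $n=C\rho^3\ns\log(2/\delta)$ makes both sampling errors at most $\epsilon w/(8\rho)$. Thus $\hat H=w+\zeta_1$ and $\hat G=w(\beta-v)/\rho+\zeta_2$, where $|\zeta_1|,\|\zeta_2\|\le\epsilon w/(4\rho)$. It follows that
\[
\|v^+-\beta\|=\frac{\|\rho\zeta_2-\zeta_1(\beta-v)\|}{\hat H}\le\frac{\epsilon w/2}{3w/4}\le\epsilon. \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:kl}}

Let $\varphi$ be the standard Gaussian density. The variables $a_i=2R\ip{e_i}X$ and $b=\ip\beta X$ are independent. The KL divergence is at most
\[
\chi^2(\mathcal D_\beta\|\mathcal D_0)=\frac1k\E\int\frac{(\varphi(y-b)-\varphi(y))^2}{\varphi(y)+\sum_{i<k}\varphi(y-a_i)}\,dy .
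\]
Let $N_y$ count the indices $i$ with $|y-a_i|\le1$. The denominator is at least $e^{-1/2}\varphi(y)(1+N_y)$. For $|y|\le R$, the variable $N_y$ is binomial with $k-1$ trials and success probability at least $c/R$. So $\E(1+N_y)^{-1}\le C\min(1,R/k)$.

Let $Z$ be an independent standard Gaussian and $\Lambda=e^{bZ-b^2/2}-1$. We obtain
\[
\chi^2\le\frac Ck\E\Big[\Lambda^2\big(\min(1,R/k)+\mathbf 1_{|Z|>R}\big)\Big]
\le\frac Ck\sqrt{\E\Lambda^4}\,\big(\min(1,R/k)+e^{-R^2/4}\big).
\]
We have $|\Lambda|\le(|bZ|+b^2)e^{|bZ|}$, and $\E e^{8|bZ|}\le C$ for $\|\beta\|\le1/10$. Cauchy--Schwarz gives $\E\Lambda^4\le C\|\beta\|^4$. Finally, $e^{-R^2/4}\le1/k\le\min(1,R/k)$ by \eqref{eq:snr}. \hfill$\square$

\section{Proofs for the Algorithm}

\subsection{Proof of Lemma \ref{lem:moment}}

Given a sample $(X,Y)$, draw independent standard Gaussian vectors $G_1,\dots,G_{2l}$, with average $\bar G$. The vectors $X^{(i)}=X/\sqrt{2l}+G_i-\bar G$ are independent standard Gaussians with sum $\sqrt{2l}\,X$. The tensor $T=X^{(1)}\otimes\dots\otimes X^{(2l)}$ therefore satisfies $\E\ip TA^2=\|A\|^2$ for every tensor $A$, and
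\begin{equation}\label{eq:fourier}
\E\big[Te^{\mathrm i\ip wX}\big]=e^{-\|w\|^2/2}\big(\mathrm iw/\sqrt{2l}\big)^{\otimes2l}\qquad(w\in\R^d).
\end{equation}
By uniqueness of Fourier transforms, $\E[T\mid X]=(2l)^{-l}\mathrm{He}_{2l}(X)$. Here $\mathrm{He}_{2l}$ is the Hermite tensor, which satisfies $\E\ip{\mathrm{He}_{2l}(X)}A^2\le(2l)!\,\|A\|^2$.

Let $\bar T$ be the average of $\lceil e^{2l}\rceil$ copies of $T$, formed from the same sample with independent auxiliary Gaussians. Put
\[
Z=(-1)^le^l\cos\big(\sqrt{2l}\,(Y-\ip vX)/r\big)\,\bar T .
\]
Condition on $B$ and apply \eqref{eq:fourier} with $w=\sqrt{2l}(B-v)/r$. The noise contributes a factor $e^{-l\sigma^2/r^2}$, so $\E Z=\E a(B)^{\otimes2l}$. Viewed as a matrix, this is $\Sigma_l$. Conditioning on $X$ and using Stirling's bound,
\[
\E\ip ZA^2\le e^{2l}\Big(\frac{(2l)!}{(2l)^{2l}}+e^{-2l}\Big)\|A\|^2\le\varsigma\|A\|^2,\qquad \varsigma=5\sqrt m .
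\]

Let $Z'$ be the $N\times N$ matrix of $Z$ in the basis of $V$. Each copy of $T$ contributes an outer product of two vectors of basis evaluations, so $Z'$ is computable in polynomial time. The last display implies
\[
\E Z'Z'^\top\preceq\varsigma NI,\qquad \E Z'^\top Z'\preceq\varsigma NI,\qquad \E\|Z'\|_F^2\le\varsigma N^2 .
\]
We truncate in the spirit of \cite{Minsker}, replacing $Z'$ by zero when $\|Z'\|_F>2\varsigma N/\eta$. This event has probability at most $\eta^2/(4\varsigma)$. By Cauchy--Schwarz, truncation changes the mean by at most $\eta/2$ in operator norm.

The centered truncated matrices have norm at most $4\varsigma N/\eta$ and matrix variance at most $\varsigma N$. By the matrix Bernstein inequality \cite{Tropp}, the average of $n$ of them has norm above $\eta/2$ with probability at most $2N\exp(-cn\eta^2/(\varsigma N))$. Symmetrizing the estimate does not increase its error. \hfill$\square$

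\subsection{Computing $\hat\Gamma$}\label{app:gamma}

Let $\phi,\phi'$ be basis vectors of $U_l$. Let $G$ and $G'$ each consist of $l-b$ standard Gaussian vectors, and let $H$ consist of $b$ more, all independent. Write $\phi(G,H)$ for the evaluation with $G$ in the slots of $F$ and $H$ in the other slots. Summing over the basis vectors $w$ of $W_{l-b}$, we have
\[
\ip\phi{\Pi^F\phi'}=\sum_w\E\big[\phi(G,H)\,w(G)\,\phi'(G',H)\,w(G')\big].
\]
Each of the four factors is a Gaussian polynomial of degree at most $m$ with second moment $1$. By hypercontractivity its $L^8$ norm is at most $7^{m/2}$, so the product has second moment at most $7^{4m}=\alpha^{-O(1)}$.

Hence $\mathrm{poly}(1/\alpha)\log(2/\delta)$ simulations and median-of-means give every entry of $\Gamma$ to accuracy $\theta\eta^2/2$, with probability at least $1-\delta$. Since $\dim U_l\le\eta^{-2}$, the operator norm error is at most $\theta/2$. Symmetrizing and adding $\theta I/2$ gives $\hat\Gamma$.

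\subsection{Proof of Lemma \ref{lem:round}}

We first analyze the experiment under a tilted law $\tilde{\Pr}$, in which each Gaussian vector has covariance $I+\frac12uu^\top$. Decompose $\phi=\sum_{S\subset[m]}\phi_S$, where $\phi_S$ lies in $u^\perp$ in the slots of $S$ and along $u$ in the other slots. Put
\[
w_S=(3/2)^{m-|S|}\|\phi_S\|^2,\qquad w=\sum_Sw_S,\qquad t=\frac1{mw}\sum_S|S|\,w_S .
\]
By Jensen's inequality,
\[
(3/2)^{tm}\le\frac1w\sum_S(3/2)^{|S|}w_S=\frac{(3/2)^m}w\le\frac1{\|\phi_\emptyset\|^2}\le(3/2)^{\gamma^2m/4}.
\]
Thus $t\le\gamma^2/4$.

Let $z_\perp$ be the part of $z$ orthogonal to $u$. If the free slot is $i$, then
\[
\tilde\E[\|z_\perp\|^2\mid i]=\sum_{S\ni i}w_S,\qquad \tilde\E[\ip zu^2\mid i]=\frac23\sum_{S\not\ni i}w_S .
\]
Hence $\Xi=\gamma^2\ip zu^2-\|z_\perp\|^2$ has mean $\frac23\gamma^2(1-t)w-tw\ge\gamma^2w/4$.

For any matrix $A$ and a standard Gaussian vector $G$, we have $\E\|AG\|^4\le3\|A\|_F^4$. Applying this to one slot at a time gives $\tilde\E[\|z\|^4\mid i]\le3^m(\tilde\E[\|z\|^2\mid i])^2\le3^mw^2$. So $\tilde\E\Xi^2\le3^mw^2$, and Cauchy--Schwarz yields
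\[
\tilde{\Pr}(\Xi>0)\ge\gamma^43^{-m}/16 .
\]
The likelihood ratio of the tilted law to the true law has second moment $(4/3)^{(m-1)/2}$ under the true law. A second application of Cauchy--Schwarz gives
\[
\Pr(\Xi>0)\ge(3/4)^{m/2}\,\tilde{\Pr}(\Xi>0)^2\ge\gamma^811^{-m}/256 .
\]
When $\Xi>0$, the angle between $z$ and one of $\pm u$ is less than $\gamma$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:prune}}

Let $t^2=\log(\alpha/\tau)/r^2$, and give each $v\in\mathcal C$ the score
\[
\E\cos\big(t(Y-\ip vX)\big)=\E e^{-t^2(\sigma^2+\|B-v\|^2)/2}.
\]
By Hoeffding's inequality we can estimate all scores to accuracy $\tau/4$. Keep the points whose estimate is at least $3\tau/4$. A point within $r$ of a target has score at least $\alpha e^{-t^2r^2}=\tau$, so it is kept. Every kept point has score at least $\tau/2$, and the mass outside its ball of radius $r'$ contributes at most $e^{-t^2r'^2/2}=\tau/4$. The ball therefore has mass at least $\tau/4$. Since $r'\ge r$, thinning as in Section \ref{sec:stat} completes the proof. \hfill$\square$

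\section{Proofs for the Low-Degree Bounds}

\subsection{Proof of Lemma \ref{lem:adv}}

Average $f$ over the noise and over the last $d-p$ coordinates of the covariates. This preserves $\E_{\mathbb P}f$ and the degree bound, and does not increase $\E_{\mathbb Q}f^2$. So we may assume $\sigma=0$ and $d=p$.

Write $\omega_i=X_i/\|X_i\|$ and $t_i=Y_i/(R\|X_i\|)$. The collection $\mathcal T=(\|X_i\|,t_i)_{i\le n}$ has the same law for every choice of regression vectors on the sphere, and the $t_i$ are independent with law $\nu_0$. Under $\mathbb Q$, the $\omega_i$ are uniform and independent of each other and of $\mathcal T$. Expand
\[
f=\sum_{l_1+\dots+l_n\le D}\ \sum_{s_1,\dots,s_n}f_{l,s}(\mathcal T)\prod_iS_{l_i,s_i}(\omega_i).
\]
Then $\E_{\mathbb Q}f^2=\sum_{l,s}\E f_{l,s}^2$. Given $\mathcal T$ and the regression vectors $B_i$, the $\omega_i$ are independent and uniform on $\{\omega:\ip\omega{B_i/R}=t_i\}$. Therefore
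\[
\E_{\mathbb P}f=\sum_{l,s}\E\Big[f_{l,s}\prod_iP_{l_i}(t_i)\Big]\ \E_\mu\prod_i\int S_{l_i,s_i}(b/R)\,d\mu(b).
\]
By Cauchy--Schwarz and the first identity in \eqref{eq:add},
\[
\Adv_D^2\le\sum_{l,s}\Big(\prod_iN_{l_i}^{-1}\Big)\Big(\E_\mu\prod_i\int S_{l_i,s_i}(b/R)\,d\mu(b)\Big)^2 .
\]
Write the square using two independent copies of $\mu$, and sum over $s$ with the second identity in \eqref{eq:add}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:hide}}

Let $\tau$ be the signed measure $\alpha(\delta_1+\delta_{-1})$ minus the restriction of $\nu_0$ to $\{|t|>1/2\}$. Since $\nu_0(|t|>1/2)\le2e^{-p/8}\le2\alpha$, the total variation of $\tau$ is at most $4\alpha$.

Let $J=[-p^{-1/2},p^{-1/2}]$. There is a unique signed measure on $J$ whose Lebesgue density is a polynomial of degree at most $2q$ and whose moments of orders $0,\dots,2q$ equal those of $\tau$. By uniqueness it is symmetric. Write it as $f\nu_0$, with $f=0$ outside $J$.

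Rescale by $\sqrt p$, so that $J$ becomes $[-1,1]$. The prescribed moments are then at most $4\alpha p^q$ in absolute value, and the linear system for the polynomial depends only on $q$. The rescaled density of $\nu_0$ is bounded below on $[-1,1]$ by an absolute constant. Hence $\|f\|_\infty\le C_q'\alpha p^q$ for a constant $C_q'$, and $\|f\|_\infty\le1$ if we take $C_q\ge C_q'$.

It follows that $\nu=\nu_0+\tau-f\nu_0$ is a symmetric probability measure with the required support and atoms. It has the same moments as $\nu_0$ up to order $2q+1$, so $c_l=0$ for $1\le l\le2q+1$. For larger $l$, Cauchy--Schwarz and \eqref{eq:add} give
\[
|c_l|\le4\alpha+\|f\|_\infty N_l^{-1/2}\le4\alpha+C_q'\alpha p^q\binom{p-2+2q}{2q}^{-1/2}\le C_q\alpha
\]
for a sufficiently large $C_q$. \hfill$\square$

\end{document}
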